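# Energy Barriers up to the Information Bound in an Optimally Diluted Hopfield Model

Claude

*Autonomous unpublished manuscript*

We consider the Hopfield Hamiltonian for $m$ random patterns on $N$ neurons when at most a fraction $p$ of the dendrites is kept. The couplings are those of Hebb's rule, but the choice of dendrites may depend on the patterns. Assume that $pN\to\infty$ and that $p\to0$ faster than every power of $1/\ln N$, and let $m\sim\frac{\alpha}{2}pN\log_2(1/p)$. For $0<\alpha<1$ we show that, with high probability, there is a dilution for which the states of nearly minimal energy all lie near the patterns or their negatives, and each pattern has an extensive energy barrier at every radius $\delta N$, $0<\delta<1/2$. For $\alpha>1$ no dilution has such barriers, even if the couplings are replaced by arbitrary ones of comparable size.

**KEY WORDS:** Hopfield model; optimal dilution; energy barriers; ground states; memory capacity.

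## 1. INTRODUCTION

An associative memory of Hopfield type [7] represents patterns $\xi^1,\dots,\xi^m\in\{-1,1\}^N$ as valleys of an energy function on $\{-1,1\}^N$. We take the $\xi_i^\mu$ to be independent symmetric signs and write $\xi_i=(\xi_i^1,\dots,\xi_i^m)$. When only a fraction $p$ of the pairs of neurons is connected, the energy is

$$
H_M(\sigma)=-\frac1{pN}\sum_{i,j=1}^N\varepsilon_{ij}J_{ij}\sigma_i\sigma_j,\qquad J_{ij}=(\xi_i,\xi_j). \tag{1.1}
$$

Here $M=(\varepsilon_{ij})$ is a symmetric matrix of zeros and ones that records which dendrites are present.

For the fully connected model, Newman [17] proved that a number of patterns proportional to $N$ can be surrounded by energy barriers of extensive height. Bovier and Gayrard [2] obtained the same conclusion for about $0.027\,pN$ patterns on a random graph with $p\ge 3[(\ln N)/N]^{1/2}$. They related this to the expectation that capacity is proportional to the number of dendrites per neuron, and pointed out that they had no upper bound. Löwe and Vermet [13] later reached $p$ of order $(\ln N)/N$. Other architectures are treated in refs. 10 and 14. In all these works the graph is independent of the patterns.

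We ask how far the theorem of Bovier and Gayrard can be improved if one keeps their Hamiltonian, their notion of a barrier and their number of dendrites, but chooses the best matrix $M$ for the given patterns.

There are reasons to expect a logarithmic gain. Deleting the weakest couplings is known in the physics and neuroscience literature to be better than deleting at random [3, 21]. For this rule, Mimura *et al.* [16] predicted by a nonrigorous method a capacity $(4/\pi)pN\ln(1/p)$. That figure refers to retrieval with a positive overlap. In their analysis a fixed fraction of each pattern is wrong at every load of this order. Replica computations for the optimal dilution of a single neuron appear in refs. 1 and 12, and the information carried by the positions of synapses is discussed, for sparse patterns, in ref. 9. These works do not determine the global shape of (1.1).

Counting suggests what the limit should be. A graph with $pN^2/2$ edges takes about $\frac12pN^2\log_2(1/p)$ bits to describe, and a pattern takes $N$ bits. We therefore put

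$$
m_*=\tfrac12\,pN\log_2(1/p). \tag{1.2}
$$

To reach $m_*$, almost every bit in the description of the graph must encode a bit of a pattern. The decoding must moreover be done by minimizing a quadratic form whose coefficients we cannot adjust. We show that this is possible.

Let $d$ be the Hamming distance. Following refs. 2 and 17, we say that a function $H$ has a *barrier of height $b$ and radius $\delta$* at $\sigma$ if

$$
H(\sigma')\ge H(\sigma)+b\qquad\text{whenever }d(\sigma,\sigma')=[\delta N]. \tag{1.3}
$$

The relative distance from $\sigma$ to the stored states is

$$
D(\sigma)=\frac1N\min_{\mu,\pm}d(\sigma,\pm\xi^\mu).
$$

Let $\mathcal M_p$ be the set of symmetric zero-one matrices with zero diagonal and at most $pN^2$ nonzero entries. We write $L=\ln(1/p)$ and $\ell=\ln N$, and assume throughout that

$$
pN\to\infty,\qquad \frac{L}{\ln\ln N}\to\infty,\qquad \frac m{m_*}\to\alpha\in(0,\infty). \tag{1.4}
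$$

This allows $p=N^{-x}$ for every $0<x<1$, as well as mean degrees that diverge arbitrarily slowly. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

**Theorem 1.** Assume (1.4) with $\alpha<1$. There are $c_\alpha>0$ and a sequence $\rho_N\to0$ such that, w.h.p., some $M\in\mathcal M_p$ satisfies

$$
H_M(\sigma)-H_M(\xi^\mu)\ge c_\alpha NL\,[D(\sigma)^2-\rho_N]\qquad\text{for all }\sigma\text{ and all }\mu. \tag{1.5}
$$

In particular, for each $\delta\in(0,1/2)$ there is $\varepsilon>0$ such that, w.h.p., this same $H_M$ has a barrier of height $\varepsilon NL$ and radius $\delta$ at every pattern.

The converse holds in a larger class. Let $\mathcal H_p$ consist of the functions

$$
H(\sigma)=-\frac1{pN}\sum_{i\ne j}w_{ij}\sigma_i\sigma_j,
$$

where $w$ is real and symmetric, has at most $pN^2$ nonzero entries, and satisfies $|w_{ij}|\le\ell\sqrt m$. By Hoeffding's inequality, w.h.p. $\mathcal H_p$ contains $H_M$ for every $M\in\mathcal M_p$.

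**Theorem 2.** Assume (1.4) and fix $\varepsilon>0$.

(i) If $\alpha>1$, there is $\delta_0=\delta_0(\alpha)\in(0,1/4)$ such that, w.h.p., no $H\in\mathcal H_p$ has barriers of height $\varepsilon N$ at all patterns for all radii $\delta\in[\delta_0,1/2-\delta_0]$.

(ii) For each $\delta\in(0,1/2)$ there is $\alpha(\delta)<\infty$ such that, if $\alpha>\alpha(\delta)$, then w.h.p. no $H\in\mathcal H_p$ has a barrier of height $\varepsilon N$ and radius $\delta$ at all patterns.

**Remark.** Thus $m_*$ is the sharp threshold for barriers at all radii. For one prescribed radius, the optimal capacity is determined up to a factor depending on that radius. At $p$ of order $[(\ln N)/N]^{1/2}$, the bound $0.027\,pN$ for random dilution is replaced by $\frac14pN\log_2N$.

**Remark.** Inequality (1.5) says that every pattern has energy within $o(NL)$ of the minimum, and that every such state lies within $o(N)$ of a pattern or its negative. The minimum itself is of order $-NL$, so the barriers are a fixed fraction of the total depth.

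The network in Theorem 1 has a small *core*, which recognizes the patterns, and a large *periphery*, each of whose neurons takes a signed majority of some core neurons. A related division into a scaffold and a readout layer is used in ref. 20. Encoding a sequence by the choice of a sparse vector, or of a perceptron, is familiar from data compression [8, 22]. The difficulty here is that the dendrites act in both directions and could create deep spurious valleys. We exclude these by coupling the patterns to an exactly uniform random signed graph. We then show that deleting further edges makes the Hebbian energy agree with the energy of that graph, to leading order, on all $2^N$ states.

Section 2 derives Theorem 1 from three propositions. The two that concern the periphery are proved in Section 3, and the one that concerns the core in Section 4. Section 5 contains the proof of Theorem 2, and Section 6 treats other kinds of dendrites.

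## 2. PROOF OF THEOREM 1

Positive constants $c,C$ may depend on $\alpha$, and $N$ is always large. Terms $o(\cdot)$ are bounded by deterministic sequences, uniformly in states and patterns. A quantity is *negligible* if it is $O(\ell^{-A})$ for every $A$. By (1.4), $m/N$ and all positive powers of $p$ are negligible.

Put $\beta=(1+\alpha)/2$, and let $k$ be the largest odd integer not exceeding $\beta pN/2$. Then

$$
k\to\infty,\qquad \frac{m\ln2}{kL}\to\frac\alpha\beta<1. \tag{2.1}
$$

The core $\mathcal C$ consists of the first $n=[N/\ell]$ neurons, and the periphery $\mathcal P$ of the others. We write $\tau$ for the restriction of $\sigma$ to $\mathcal C$, and define its vector of overlaps by

$$
q(\tau)=\frac1n\sum_{j\in\mathcal C}\tau_j\xi_j\in\mathbb R^m .
$$

For a pair $e=\{i,j\}$ we write $\sigma_e=\sigma_i\sigma_j$ and $J_e=J_{ij}$.

Independently for each $i\in\mathcal P$, let $S_i$ be a uniform $k$-subset of $\mathcal C$, carrying independent symmetric signs $s_{ij}$, $j\in S_i$. Set

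$$
X_i(\tau)=\frac1{\sqrt k}\sum_{j\in S_i}s_{ij}\tau_j,\qquad \zeta_i^\mu=\operatorname{sign}X_i(\xi^\mu|_{\mathcal C}).
$$

Since $k$ is odd, $X_i$ never vanishes. The number $a=\mathbb E|X_i(\tau)|$ depends only on $k$, and $a^2\to2/\pi$.

**Proposition 1.** The patterns and the family of signed sets can be coupled so that:

(i) the family of signed sets is independent of $(\xi_j)_{j\in\mathcal C}$;

(ii) $m^{-1}\mathbb E\,d(\xi_i,\zeta_i)$ is negligible, uniformly in $i\in\mathcal P$;

(iii) w.h.p., for every $\mu$, we have $\xi_i^\mu=\zeta_i^\mu$ for all but $o(N)$ neurons $i\in\mathcal P$.

We work under this coupling from now on.

**Proposition 2.** W.h.p. there is a set $E_1$ of at most $Nk$ edges between $\mathcal P$ and $\mathcal C$ such that, for all $\sigma$,

$$
\sum_{e\in E_1}J_e\sigma_e=am\sum_{i\in\mathcal P}\sigma_iX_i(\tau)+o(mN).
$$

**Proposition 3.** Let $\kappa=(1-\beta)/50$. W.h.p. there is a set $E_2$ of at most $(1-\beta)pN^2/2$ edges inside $\mathcal C$ such that, for all $\tau$,

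$$
\sum_{e\in E_2}J_e\tau_e=\kappa mN|q(\tau)|^2+o(mN).
$$

We record two standard inequalities. Let $Y_e$ be independent centered variables on the edges of a graph with $n'$ vertices, with $|Y_e|\le K$ and $\sum_e\operatorname{Var}Y_e\le V$. Bernstein's inequality and a union bound give

$$
\max_\sigma\Big|\sum_eY_e\sigma_e\Big|\le C\big(\sqrt{n'V}+n'K\big) \tag{2.2}
$$

with probability at least $1-e^{-n'}$. Next, let $x_j$ be i.i.d., and let $\omega_j$ be symmetric signs independent of each other and of the $x_j$. For a bounded class of functions $f$, symmetrization and contraction [11] give

$$
\mathbb E\sup_f\sum_j\big(|f(x_j)|-\mathbb E|f(x_j)|\big)\le2\,\mathbb E\sup_f\sum_j\omega_jf(x_j). \tag{2.3}
$$

The first of the next two lemmas shows that the periphery, once it has adjusted to the core, favors no state of the core over another.

**Lemma 4.** W.h.p., for all $\tau,\tau'\in\{-1,1\}^{\mathcal C}$ and all $t\in[0,1]$,

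$$
\sum_{i\in\mathcal P}|X_i(\tau)|=(a+o(1))N,\qquad \sum_{i\in\mathcal P}X_i(\tau)^2\le2N, \tag{2.4}
$$

$$
\#\{i:|X_i(\tau)|\le t\}\le(t+o(1))N, \tag{2.5}
$$

$$
\#\{i:X_i(\tau)X_i(\tau')<0\}\le\big(\sqrt{d(\tau,\tau')/n}+o(1)\big)N. \tag{2.6}
$$

*Proof.* Each left-hand side is a sum of i.i.d. variables with uniformly exponential tails. It differs from its mean by more than $N\ell^{-1/4}$ with probability at most $2\exp(-cN\ell^{-1/2})$. There are at most $Ck4^n=\exp O(N/\ell)$ distinct sums, so it suffices to estimate the means.

For (2.4) this is immediate, and for (2.5) it follows from the central limit theorem. For (2.6), consider any sequence along which $d(\tau,\tau')/n\to x$. The fraction of $S_i$ on which $\tau$ and $\tau'$ differ tends to $x$ in probability. Hence $(X_i(\tau),X_i(\tau'))$ tends in law to a pair of standard Gaussians with correlation $1-2x$. Their signs differ with probability $(2/\pi)\arcsin\sqrt x\le\sqrt x$. Compactness gives the required uniformity. ∎

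**Lemma 5.** W.h.p., for all $\tau$,

$$
|q(\tau)|\le1+o(1),\qquad 1-\max_\mu|q_\mu(\tau)|\le325\,\big(1-|q(\tau)|^2\big)+o(1).
$$

*Proof.* Let $x$ be uniform on $\{-1,1\}^m$, and put $\psi(u)=\mathbb E|(u,x)|$. Apply (2.3) to the linear functions $(u,\cdot)$ with $|u|\le1$. Its right-hand side is at most $2\sqrt{nm}=o(n)$. Thus, w.h.p., whenever $q=q(\tau)\ne0$ and $u=q/|q|$,

$$
|q|=\frac1n\sum_{j\in\mathcal C}\tau_j(u,\xi_j)\le\frac1n\sum_{j\in\mathcal C}|(u,\xi_j)|\le\psi(u)+o(1). \tag{2.7}
$$

As $\psi(u)\le1$, the first assertion follows.

For the second we use a standard proof of the theorem of Friedgut, Kalai and Naor [5, 18]. Let $Z=(u,x)$. Bonami's inequality gives $\|Z^2-1\|_4\le3\|Z^2-1\|_2$, so $\|Z^2-1\|_2\le9\|Z^2-1\|_1$ by Hölder's inequality. Factoring $Z^2-1=(|Z|-1)(|Z|+1)$ gives $\|Z^2-1\|_1^2\le8(1-\psi(u))$. Since $\|Z^2-1\|_2^2=2(1-\sum_\mu u_\mu^4)$, we obtain

$$
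1-\max_\mu|u_\mu|\le1-\sum_\mu u_\mu^4\le324\,(1-\psi(u)).
$$

By (2.7), $1-\max_\mu|q_\mu|\le325(1-|q|)+o(1)$, which implies the claim. The case $q=0$ is trivial. ∎

We now prove Theorem 1. Let $M$ be the adjacency matrix of $E_1\cup E_2$. There are at most $pN^2/2$ edges, so $M\in\mathcal M_p$. By Propositions 2 and 3,

$$
H_M(\sigma)=-\frac{2m}{p}\,[U(\sigma)+o(1)],\qquad U(\sigma)=\frac aN\sum_{i\in\mathcal P}\sigma_iX_i(\tau)+\kappa|q(\tau)|^2. \tag{2.8}
$$

Take first $\sigma=\xi^\mu$. Then $q_\mu=1$, so $|q|=1+o(1)$. By Proposition 1(iii), only $o(N)$ terms $\sigma_iX_i(\tau)$ are negative. By (2.4) and the Cauchy–Schwarz inequality, they contribute $o(N)$. Therefore

$$
U(\xi^\mu)=a^2+\kappa+o(1)\qquad\text{for all }\mu. \tag{2.9}
$$

For general $\sigma$, define

$$
D_1=\frac1N\#\{i\in\mathcal P:\sigma_iX_i(\tau)<0\},\qquad D_2=\frac12\Big(1-\max_\nu|q_\nu(\tau)|\Big).
$$

Thus $nD_2$ is the distance from $\tau$ to the nearest $\pm\xi^\nu|_{\mathcal C}$. By (2.6) and Proposition 1(iii),

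$$
D(\sigma)\le D_1+\sqrt{D_2}+o(1).
$$

By (2.5), at least $(D_1/2-o(1))N$ of the neurons counted in $D_1$ have $|X_i(\tau)|>D_1/2$. Using (2.4) and Lemma 5, we conclude that

$$
a^2+\kappa-U(\sigma)\ge\frac a2D_1^2+\frac{2\kappa}{325}D_2-o(1)\ge\frac\kappa{325}D(\sigma)^2-o(1). \tag{2.10}
$$

Since $2m/p\sim\alpha NL/\ln2$, relations (2.8)–(2.10) give (1.5). The existence of an $M$ satisfying (1.5) is an event that depends only on the patterns, so the auxiliary randomness plays no role in the statement.

Finally, w.h.p. all distances between distinct patterns are $N/2+o(N)$. Hence $d(\sigma,\xi^\mu)=[\delta N]$ implies $D(\sigma)\ge\min(\delta,1/2-\delta)-o(1)$, and the barriers follow from (1.5). ∎

## 3. THE DENDRITES OF THE PERIPHERY

We begin with the coupling. It is here that the constant in (1.2) appears.

*Proof of Proposition 1.* Fix $R\subset\mathcal C$ of size $r=[n/\ell^2]$. Note that $k/r=O(p\ell^3)$. Let $(S,s)$ be a uniform signed $k$-subset of $R$. Given $\xi_R=(\xi_j)_{j\in R}$, let $\nu$ be the law of

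$$
\zeta=\Big(\operatorname{sign}\sum_{j\in S}s_j\xi_j^\mu\Big)_{\mu\le m}.
$$

Let $\mathcal D(\nu)$ be its relative entropy with respect to the uniform law on $\{-1,1\}^m$. Let $\zeta'$ be obtained from the same $\xi_R$ and an independent signed set $(S',s')$. Two applications of Jensen's inequality give

$$
\mathbb E\,\mathcal D(\nu)\le\ln\mathbb E\Big[2^m\sum_x\nu(x)^2\Big]=\ln\big(2^m\,\mathbb P[\zeta=\zeta']\big). \tag{3.1}
$$

Condition on the two signed sets, and put $t=|S\cap S'|$ and $x=t/k$. Let $W_h$ be the sum of the squared Fourier–Walsh coefficients of degree $h$ of the majority function on $k$ signs. These numbers sum to one and vanish for even $h$. Also, $W_1=a^2\le2/3$ for large $k$. Only subsets of $S\cap S'$ contribute to the correlation of the two majorities, so

$$
\mathbb E[\zeta^\mu\zeta'^\mu\mid S,s,S',s']\le\sum_hW_h\frac{\binom th}{\binom kh}\le\sum_hW_hx^h\le\frac23x+\frac13x^3\le2^x-1.
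$$

To check the last inequality, note that $2^x-1-\frac23x-\frac13x^3$ vanishes at $0$ and $1$. Its derivative is concave on $[0,1]$ and positive at $0$, so the function first increases and then decreases.

The $m$ coordinates are conditionally independent. It follows that

$$
2^m\,\mathbb P[\zeta=\zeta']\le\mathbb E\,z^t,\qquad z=2^{m/k}.
$$

Any $h$ given elements of $R$ belong to $S'$ with probability at most $(k/r)^h$. Expanding $z^t$ in powers of $z-1$ therefore gives $\mathbb Ez^t\le(1+zk/r)^k$. By (2.1) and (3.1),

$$
\mathbb E\,\mathcal D(\nu)\le\frac{zk^2}{r}=k\,p^{1-\alpha/\beta+o(1)}. \tag{3.2}
$$

Marton's inequality [15] states that $\nu$ can be coupled to the uniform law with expected Hamming distance at most $[m\mathcal D(\nu)/2]^{1/2}$. Choose such a coupling for each $\nu$. By averaging, we may make this choice equivariant under permutations of the $m$ coordinates. Let $e_\mu(\xi_R)$ be the probability of disagreement in coordinate $\mu$. Its expectation does not depend on $\mu$, and so is negligible by (3.2).

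Now sample $(\xi_j)_{j\in\mathcal C}$. Independently for each $i\in\mathcal P$, choose a uniform $r$-subset $R_i$ of $\mathcal C$ and a uniform signed $k$-subset of $R_i$. Compute $\zeta_i$, and draw $\xi_i$ from the coupling associated with $\xi_{R_i}$, conditionally on $\zeta_i$. Given the core, the $\xi_i$ are independent and uniform. Thus both families have the correct laws, and (i) and (ii) hold.

The random sets $R_i$ serve to obtain (iii) for every pattern. Given the core, the probability that $\xi_i^\mu\ne\zeta_i^\mu$ is

$$
\bar e_\mu=\binom nr^{-1}\sum_{|R|=r}e_\mu(\xi_R).
$$

This is a $U$-statistic of order $r$ with kernel in $[0,1]$. Hoeffding's inequality for such statistics [6] gives

$$
\mathbb P[\bar e_\mu\ge\mathbb E\bar e_\mu+u]\le\exp(-2[n/r]u^2).
$$

Taking $u=\ell^{-1/4}$ and summing over $\mu\le m\le N$, we get $\max_\mu\bar e_\mu=o(1)$ w.h.p. Given the core, the number of errors in pattern $\mu$ is binomial with parameters $|\mathcal P|$ and $\bar e_\mu$. A binomial tail bound and a second union bound prove (iii). ∎

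Let $E=\{\{i,j\}:i\in\mathcal P,\ j\in S_i\}$. We shall see that $J_e$ is close to a fixed multiple of $s_e$ on all but a negligible fraction of $E$. This alone does not prove Proposition 2. The sums $\sum_es_e\sigma_e$ are $O(N\sqrt k)$, so a fraction $k^{-1/2}$ of the edges can change them to leading order, and the exceptional fraction may be much larger than that. The next lemma shows that the effect of deleting any small set of edges can be canceled by deleting a few more.

**Lemma 6.** Let $E$ be a fixed set of edges on $N$ vertices, with $Nk/2\le|E|\le Nk$, carrying independent symmetric signs $s_e$. With probability $1-O(\ell^{-1/4})$ the following holds. For every $B\subset E$ with $|B|\le Nk\ell^{-8}$ there is $y\in[0,1]^E$, equal to one on $B$, such that

$$
\max_\sigma\Big|\sum_ey_es_e\sigma_e\Big|+\frac1{\sqrt k}\sum_ey_e\le2N\sqrt k\,\ell^{-1/4}. \tag{3.3}
$$

*Proof.* Let $\mathcal K\subset[-1,1]^E$ be the convex hull of the vectors $\pm(\sigma_e)_{e\in E}$. For $Q\in\mathcal K$ and $t\in[0,1]$, set

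$$
\phi_t(x)=\operatorname{sign}(x)\,(|x|-t)_+,\qquad Z(Q,t)=\sum_es_e\phi_t(Q_e).
$$

For $1\le b\le|E|$, let $\mathcal F_b$ be the set of vectors $(\phi_t(Q_e))_e$ that have at most $b$ nonzero entries. Let $Z_b$ be the supremum of $|Z(Q,t)|$ over the corresponding pairs $(Q,t)$. We first show that

$$
\mathbb EZ_b\le C\sqrt{bN}\,\ell^{3/2}. \tag{3.4}
$$

We use Maurey's sampling argument (see ref. 23). Let $0<u\le1$. Write $Q$ as the mean of a random vector $\pm(\sigma_e)$, and average $\lceil8\ell/u^2\rceil$ independent copies. By Hoeffding's inequality, with positive probability the average is within $u$ of $Q$ in every coordinate. Discretizing $t$ as well, we cover $\mathcal F_b$ by $\exp(CN\ell/u^2)$ sets of diameter at most $4u$ in the maximum norm.

Two members of $\mathcal F_b$ differ in at most $2b$ coordinates. Hence the Euclidean covering numbers of $\mathcal F_b$ satisfy $\ln\mathcal N(\rho)\le CbN\ell/\rho^2$ for $\rho\le\sqrt b$. The class contains $0$, and Dudley's chaining bound [11], stopped at scale $1/N$, gives

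$$
\mathbb EZ_b\le\frac{C\sqrt{|E|}}N+C\int_{1/N}^{\sqrt b}\frac{\sqrt{bN\ell}}\rho\,d\rho .
$$

This proves (3.4).

Now take $b=[Nk\ell^{-4}]$. By Markov's inequality, with probability $1-O(\ell^{-1/4})$,

$$
Z_b\le N\sqrt k\,\ell^{-1/4},\qquad Z_{|E|}\le N\sqrt k\,\ell^2. \tag{3.5}
$$

Assume (3.5), fix $B$, and put $\theta=k^{-1/2}$. By the minimax theorem, the minimum over $y$ of the left-hand side of (3.3) is $\max_{Q\in\mathcal K}V(Q)$. Here, with $z_e=s_eQ_e$,

$$
V(Q)=\min_y\sum_ey_e(z_e+\theta)=\sum_{e\in B}(z_e+\theta)_+-\sum_{e\in E}(-z_e-\theta)_+ .
$$

Given $Q$, let $t$ be the larger of $\theta$ and the $b$th largest of the numbers $|Q_e|$. Since $(z+\theta)_+\le2t+(z-t)_+$,

$$
V(Q)\le2t|B|+\sum_{e\in E}(z_e-t)_+-\sum_{e\in E}(-z_e-\theta)_+ . \tag{3.6}
$$

Suppose first that $t\le\theta\ell^7$. Replacing $\theta$ by $t$ in the last sum gives

$$
V(Q)\le2t|B|+Z(Q,t)\le2N\sqrt k\,\ell^{-1}+Z_b,
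$$

which is at most the right-hand side of (3.3).

Suppose next that $t>\theta\ell^7$. For every $u\in[0,1]$ we have

$$
2\sum_e(\pm z_e-u)_+=\sum_e(|Q_e|-u)_+\pm Z(Q,u).
$$

At least $b$ of the $|Q_e|$ are at least $t$. Thus (3.6) yields

$$
V(Q)\le2t|B|+Z_{|E|}-\tfrac12b(t-\theta)\le Z_{|E|}-\tfrac14bt\le N\sqrt k\,\big(\ell^2-\tfrac15\ell^3\big)<0 .
$$

This proves the lemma. ∎

*Proof of Proposition 2.* Put $J_0=am/\sqrt k$ and $\eta=(\ln\ell/L)^{1/4}$, so that $\eta\to0$. Let

$$
B=\{e\in E:|s_eJ_e-J_0|>\eta J_0\}.
$$

To estimate $|B|$, write $J_{ij}=(\zeta_i,\xi_j)+(\xi_i-\zeta_i,\xi_j)$ for $j\in S_i$.

By Proposition 1(i), given the signed sets, $s_{ij}(\zeta_i,\xi_j)$ is a sum of $m$ independent signs of mean $a/\sqrt k$. It differs from $J_0$ by more than $\eta J_0/2$ with probability at most

$$
2\exp\Big(-\frac{\eta^2a^2m}{8k}\Big)\le2\exp\big(-c\sqrt{L\ln\ell}\big),
$$

which is negligible.

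The $m\times k$ matrix with columns $\xi_j$, $j\in S_i$, has independent symmetric entries, and $k\le m$. Its norm is therefore at most $C\sqrt m$, except with the negligible probability $2e^{-m}$ [23]. Outside this event,

$$
\sum_{j\in S_i}(\xi_i-\zeta_i,\xi_j)^2\le Cm\,d(\xi_i,\zeta_i).
$$

So at most $C\eta^{-2}k\,d(\xi_i,\zeta_i)/m$ of these scalar products exceed $\eta J_0/2$ in modulus. Since $\eta^{-2}\le\ell$, Proposition 1(ii) shows that $\mathbb E|B|/(Nk)$ is negligible. Hence $|B|\le Nk\ell^{-8}$ w.h.p.

Apply Lemma 6 conditionally on $E$. It holds for all small sets at once, so the dependence of $B$ on the signs is harmless. Define

$$
x_e=0\quad(e\in B),\qquad x_e=(1-y_e)\frac{(1-\eta)J_0}{s_eJ_e}\quad(e\notin B).
$$

For all $e\in E$ we then have

$$
0\le x_e\le1,\qquad 1-x_e\le y_e+2\eta,\qquad x_eJ_e=(1-\eta)J_0(1-y_e)s_e .
$$

Form $E_1$ by keeping each $e$ independently with probability $x_e$. By (3.3) and (2.4), the conditional mean of $\sum_{e\in E_1}J_e\sigma_e$ is

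$$
(1-\eta)J_0\Big[\sqrt k\sum_{i\in\mathcal P}\sigma_iX_i(\tau)-\sum_ey_es_e\sigma_e\Big]=am\sum_{i\in\mathcal P}\sigma_iX_i(\tau)+o(mN).
$$

For the fluctuation we use (2.2) with $n'=N$, $K=2J_0$ and

$$
V=4J_0^2\sum_e(y_e+2\eta)=o(J_0^2Nk).
$$

As $k\to\infty$, the resulting bound is $o(J_0N\sqrt k)=o(mN)$. ∎

## 4. THE DENDRITES OF THE CORE

A uniformly random graph on the core would produce an energy smaller by a factor of order $L$ than Proposition 3 requires. We therefore favor pairs with large $|J_{ij}|$, using a rule whose nonlinear part is small.

Let $v=[L/(8m)]^{1/2}$. Then $v^2$ is of order $1/(pN)$, so $v\to0$, while $v^2m\to\infty$. Put

$$
F(J)=\frac{\sinh(vJ)}{\cosh^mv},\qquad \tilde F(J)=F(J)\,\mathbf 1\{vm/4\le|J|\le4vm\},\qquad G(J)=\tilde F(J)-vJ .
$$

Expectations and $L^2$ norms of these functions refer to $J=y_1+\dots+y_m$, with $y$ uniform on $\{-1,1\}^m$. Note that $\mathbb E|F|\le1$.

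**Lemma 7.** W.h.p.,

$$
\max_\tau\Big|\sum_{i\ne j\in\mathcal C}G(J_{ij})\tau_i\tau_j\Big|=o(vn^2).
$$

*Proof.* Let $\Gamma$ be the operator with kernel $G((x,x'))$ on $L^2$ of the uniform measure on $\{-1,1\}^m$. It is a convolution, so its eigenvalues are the Fourier–Walsh coefficients of $G$ as a function of $y$.

Since $e^{vJ}/\cosh^mv=\prod_\mu(1+y_\mu\tanh v)$, a coefficient of $F$ of degree $h$ equals $(\tanh v)^h$ for odd $h$ and vanishes for even $h$. To control the truncation, note that $|F|\le1/2$ for $|J|<vm/4$, because $\cosh v\ge e^{v^2/4}$. Also,

$$
\mathbb E[F^2;\,|J|>4vm]\le\tfrac12\,\mathbb E\,e^{4vJ-8v^2m}\le\tfrac12 .
$$

Hence $\|F-\tilde F\|_2\le1$. For $1\le h\le m-1$, the function $F-\tilde F$ has at least $m$ equal coefficients of degree $h$. By Parseval's identity, each is at most $m^{-1/2}$ in modulus.

The constant coefficient of $\tilde F$ vanishes because $\tilde F$ is odd. Its coefficient of degree $m$ is an alternating sum, over two intervals, of half the difference of the binomial distributions with parameters $m$ and $(1\pm\tanh v)/2$. Each distribution is unimodal with maximum $O(m^{-1/2})$, so this coefficient is $O(m^{-1/2})$ too. We conclude that

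$$
\|\Gamma\|=O(v^3+m^{-1/2})=o(v). \tag{4.1}
$$

Moreover, since $v\sqrt n\ge c(p\ell)^{-1/2}$,

$$
\|G\|_2\le e^{v^2m}+v\sqrt m\le p^{-1/8}+\sqrt L=o(v\sqrt n). \tag{4.2}
$$

We pass from $\Gamma$ to the sampled matrix by a cut-norm argument of the kind used in ref. 19. Fix $I\subset\mathcal C$, and let $f_\tau(x)=\sum_{j\in\mathcal C\setminus I}\tau_jG((x,\xi_j))$. Then

$$
Y_I:=\max_\tau\Big|\sum_{i\in I}\sum_{j\in\mathcal C\setminus I}G(J_{ij})\tau_i\tau_j\Big|=\max_\tau\sum_{i\in I}|f_\tau(\xi_i)| .
$$

Applying (2.3) to the variables $\xi_i$, $i\in I$, gives

$$
\mathbb EY_I\le n\,\mathbb E\max_\tau\|f_\tau\|_1+2\sum_{j\in\mathcal C\setminus I}\mathbb E\Big|\sum_{i\in I}\omega_iG(J_{ij})\Big|\le n\,\mathbb E\max_\tau\|f_\tau\|_1+2n^{3/2}\|G\|_2 .
$$

By duality, $\max_\tau\|f_\tau\|_1=\max_{|\chi|\le1}\sum_{j\in\mathcal C\setminus I}|(\Gamma\chi)(\xi_j)|$. A second application of (2.3) bounds its expectation by

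$$
n\|\Gamma\|+2\,\mathbb E\Big\|\sum_{j\in\mathcal C\setminus I}\omega_jG((\cdot,\xi_j))\Big\|_1\le n\|\Gamma\|+2\sqrt n\,\|G\|_2 .
$$

Thus $\mathbb EY_I=o(vn^2)$ uniformly in $I$, by (4.1) and (4.2). The maximum in the lemma is at most four times the average of $Y_I$ over all subsets $I$. Markov's inequality finishes the proof. ∎

*Proof of Proposition 3.* Let $A=2\kappa mN/(vn^2)$, and put $g(J)=A\tilde F(J)/J$, with $g(0)=0$. Then

$$
0\le g\le\frac{8\kappa N}{v^2n^2}\,|\tilde F| .
$$

The prefactor is $O(p\ell^2)$ and $|\tilde F|\le e^{4v^2m}=p^{-1/2}$, so $g\le1$. Given the patterns, put each pair $e$ of core neurons in $E_2$ independently with probability $g(J_e)$. Then

$$
\mathbb E|E_2|\le\frac{4\kappa N}{v^2}=\frac{32\kappa Nm}L\le24\kappa pN^2 .
$$

The variables $J_e$ are pairwise independent. By Chebyshev's inequality, w.h.p. both $|E_2|$ and $\sum_eg(J_e)$ are at most $25\kappa pN^2=(1-\beta)pN^2/2$.

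By Lemma 7, the conditional mean of $\sum_{e\in E_2}J_e\tau_e$ is

$$
A\sum_e\tilde F(J_e)\tau_e=\frac{Av}2\big(n^2|q(\tau)|^2-nm\big)+o(Avn^2)=\kappa mN|q(\tau)|^2+o(mN).
$$

Apply (2.2) with $n'=n$, $K=4vm$ and $V=25\kappa pN^2K^2=O(m^2N)$. The fluctuation is $O(m\sqrt{nN})=o(mN)$, uniformly in $\tau$. ∎

The proof of Theorem 1 is now complete.

## 5. UPPER BOUNDS ON THE CAPACITY

To prove Theorem 2 we replace $\mathcal H_p$ by a finite family. We then show that any one function has barriers at only a few states.

**Lemma 8.** There is a deterministic family $\mathcal H'$ of $2^{(1+o(1))m_*N}$ or fewer functions such that every $H\in\mathcal H_p$ is uniformly within $\varepsilon N/4$ of one of them. For each $H'\in\mathcal H'$ there is a neuron whose reversal always changes $H'$ by $o(N)$.

*Proof.* Put $\Delta=\varepsilon\sqrt{pN}/6$. Round each nonzero $w_{ij}$, $i<j$, to an adjacent multiple of $\Delta$, independently and without bias. There are at most $T=pN^2/2$ such entries. By Hoeffding's inequality, with probability at least $1-2^{N+1}e^{-2N}>0$, the sum $\sum_{i<j}w_{ij}\sigma_i\sigma_j$ changes by at most $\Delta\sqrt{TN}$ for every $\sigma$. The function $H$ then changes by at most

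$$
\frac{2\Delta\sqrt{TN}}{pN}\le\frac{\varepsilon N}4 .
$$

There are at most $(e/p)^T$ possible supports. Each rounded entry takes one of $O(\ell\sqrt L)=e^{o(L)}$ values. The number of rounded functions is thus at most $e^{(1+o(1))TL}$, and $TL=m_*N\ln2$.

Finally, each support has a vertex of degree at most $pN$. Reversing its spin changes the energy by at most $4(\ell\sqrt m+\Delta)=o(N)$. ∎

*Proof of Theorem 2.* For $H'\in\mathcal H'$, let $\mathcal A(H')$ be the set of states at which $H'$ has barriers of height $\varepsilon N/2$ at the radii under consideration. If some $H\in\mathcal H_p$ has the barriers in question, all the patterns belong to one of these deterministic sets. Suppose that

$$
|\mathcal A(H')|\le2^{(1-\gamma+o(1))N}\qquad\text{for all }H'\in\mathcal H'. \tag{5.1}
$$

By independence of the patterns, the probability that such an $H$ exists is at most

$$
|\mathcal H'|\,2^{-(\gamma-o(1))mN}\le2^{(1-\alpha\gamma+o(1))m_*N}. \tag{5.2}
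$$

This tends to zero when $\alpha\gamma>1$. It remains to prove (5.1). Write $\mathcal A=\mathcal A(H')$.

(i) Two points of $\mathcal A$ cannot be at distance $[\delta N]$ with $\delta\in[\delta_0,1/2-\delta_0]$, since each would have higher energy than the other. Choose a maximal subset $\mathcal A_0\subset\mathcal A$ with mutual distances at least $\delta_0N$. These distances then exceed $(1/2-\delta_0)N$.

Points of $\mathcal A_0$ that agree in the first $\lceil2\delta_0N\rceil$ coordinates have pairwise negative scalar products on the remaining coordinates. There can be at most $N+1$ such points. This is Plotkin's argument, and it gives $|\mathcal A_0|\le(N+1)2^{2\delta_0N+1}$.

The balls of radius $\delta_0N$ around $\mathcal A_0$ cover $\mathcal A$. Hence (5.1) holds with $\gamma=1-2\delta_0-h_2(\delta_0)$, where $h_2$ is the binary entropy in bits. If $\alpha>1$, then $\alpha\gamma>1$ for small $\delta_0$.

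(ii) Let $i$ be the neuron provided by Lemma 8, and delete coordinate $i$ from the points of $\mathcal A$. No two of the resulting vectors are at distance $[\delta N]$ or $[\delta N]-1$. Indeed, if they were, each of the two original points would lie at distance $[\delta N]$ from the other after at most a reversal of spin $i$. Each would then exceed the other in energy by $\varepsilon N/2-o(N)$, which is impossible.

One of the two forbidden distances is even. We use the following theorem of Frankl and Rödl [4]. For every $\rho>0$ there is $\gamma>0$ such that a subset of $\{-1,1\}^{n'}$ that omits some even distance in $(\rho n',(1-\rho)n')$ has at most $2^{(1-\gamma)n'}$ elements. Taking $n'=N-1$ and $\rho=\delta/2$ gives (5.1) with $\gamma=\gamma(\delta)>0$. We may therefore take $\alpha(\delta)=1/\gamma(\delta)$. ∎

## 6. GENERALIZATIONS

Bovier and Gayrard also consider dendrites of varying strength and nonsymmetric connections. Both are covered by the results above, still under the conditions (1.4) on $p$.

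Suppose first that the at most $pN^2$ nonzero entries of the symmetric matrix $M$ may take arbitrary values in $[-1,1]$. Then $H_M$ still belongs to $\mathcal H_p$ w.h.p. The threshold for barriers at all radii therefore remains $m_*$. To leading order, adjusting the strengths and signs of the dendrites adds nothing to choosing their positions.

Suppose next that $M$ is any zero-one matrix with zero diagonal and at most $pN^2$ ones, not necessarily symmetric. Then (1.1) equals the Hamiltonian with dilution parameter $2p$ and symmetric couplings $(\varepsilon_{ij}+\varepsilon_{ji})J_{ij}$. W.h.p. all such functions belong to $\mathcal H_{2p}$. Conversely, the upper triangular part of the matrix given by Theorem 1 for the parameter $2p$ has at most $pN^2$ ones and defines the same Hamiltonian. The threshold for nonsymmetric matrices is thus $(1+o(1))\,pN\log_2(1/p)$, twice the symmetric one.

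Three questions remain open. Our proof establishes the existence of $M$ but gives no efficient way to find it. The core neurons have about $\ln N$ times the average number of dendrites, and we do not know whether $m_*$ can be reached on a regular graph. Finally, for a single prescribed radius we have found the order of the optimal capacity but not its constant.

## REFERENCES

1. M. Bouten, A. Engel, A. Komoda, and R. Serneels, Quenched versus annealed dilution in neural networks, *J. Phys. A* **23**:4643 (1990).
2. A. Bovier and V. Gayrard, Rigorous bounds on the storage capacity of the dilute Hopfield model, *J. Stat. Phys.* **69**:597–627 (1992).
3. G. Chechik, I. Meilijson, and E. Ruppin, Synaptic pruning in development: A computational account, *Neural Comput.* **10**:1759–1777 (1998).
4. P. Frankl and V. Rödl, Forbidden intersections, *Trans. Amer. Math. Soc.* **300**:259–286 (1987).
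5. E. Friedgut, G. Kalai, and A. Naor, Boolean functions whose Fourier transform is concentrated on the first two levels, *Adv. Appl. Math.* **29**:427–437 (2002).
6. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58**:13–30 (1963).
7. J. J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, *Proc. Natl. Acad. Sci. USA* **79**:2554–2558 (1982).
8. T. Hosaka, Y. Kabashima, and H. Nishimori, Statistical mechanics of lossy data compression using a nonmonotonic perceptron, *Phys. Rev. E* **66**:066126 (2002).
9. A. Knoblauch, G. Palm, and F. T. Sommer, Memory capacities for synaptic and structural plasticity, *Neural Comput.* **22**:289–341 (2010).
10. J. Komlós and R. Paturi, Effect of connectivity in an associative memory model, *J. Comput. System Sci.* **47**:350–373 (1993).
11. M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991).
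12. B. López and W. Kinzel, Learning by dilution in a neural network, arXiv:cond-mat/9611130 (1996).
13. M. Löwe and F. Vermet, The Hopfield model on a sparse Erdős–Rényi graph, *J. Stat. Phys.* **143**:205–214 (2011).
14. M. Löwe and F. Vermet, Capacity of an associative memory model on random graph architectures, *Bernoulli* **21**:1884–1910 (2015).
15. K. Marton, A simple proof of the blowing-up lemma, *IEEE Trans. Inform. Theory* **32**:445–446 (1986).
16. K. Mimura, T. Kimoto, and M. Okada, Synapse efficiency diverges due to synaptic pruning following overgrowth, *Phys. Rev. E* **68**:031910 (2003); arXiv:cond-mat/0207545.
17. C. M. Newman, Memory capacity in neural network models: Rigorous lower bounds, *Neural Networks* **1**:223–238 (1988).
18. R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).
19. M. Rudelson and R. Vershynin, Sampling from large matrices: An approach through geometric functional analysis, *J. ACM* **54**(4), Art. 21 (2007).
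20. S. Sharma, S. Chandra, and I. Fiete, Content addressable memory without catastrophic forgetting by heteroassociation with a fixed scaffold, in *Proceedings of the 39th International Conference on Machine Learning* (2022).
21. H. Sompolinsky, Neural networks with nonlinear synapses and a static noise, *Phys. Rev. A* **34**:2571–2574 (1986).
22. R. Venkataramanan, A. Joseph, and S. Tatikonda, Lossy compression via sparse linear regression: Performance under minimum-distance encoding, *IEEE Trans. Inform. Theory* **60**:3254–3264 (2014).
23. R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).
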